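# Conservative Flows in Harmonic Games: Recurrence vs. Universality under Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a harmonic game, continuous-time exponential weights preserves a finite volume, admits a constant of motion, and is Poincaré recurrent. We examine how much further structure can be expected. Given a vector field on a closed connected manifold of dimension at least two, we ask whether an open set of fully mixed profiles can be filled by invariant copies of the manifold, each carrying an arbitrarily good approximation of the field up to a constant rescaling of time. This is possible exactly when the manifold is stably parallelizable and the field is a limit of volume-preserving fields. The answer is the same for harmonic games as for arbitrary finite games. Our games have two actions per player, and their number of players depends on the field and the accuracy. If a single invariant copy suffices, both restrictions on the target disappear. We also give an explicit twelve-player harmonic game with an open set foliated by mixing Anosov flows. Almost no orbit in this set is almost periodic, and non-recurrent orbits are dense in it.

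## 1. Introduction

Candogan et al. [5] showed that every finite game is the sum of a potential game and a harmonic game. Legacci, Mertikopoulos and Pradelski [15] gave this decomposition a dynamic meaning. They proved that harmonic games are exactly those in which exponential weights (EW) preserves the Shahshahani volume. They also found a constant of motion whose level sets are spheres, and showed that almost every orbit is recurrent.

The low-dimensional portraits in [15] consist of closed curves, and the general behavior is described there, informally, as almost periodic. One might hope to turn this description into a theorem, because the dynamics are algebraically very special. Payoffs are multi-affine, a player's payoff vector does not depend on their own strategy, and harmonicity imposes a linear equation at every action profile. This leads to the following question:

*On an open set of initial conditions, does harmonicity restrict learning in any way beyond the preservation of volume?*

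### Our contributions

We answer this question for open sets that are products of a closed invariant manifold and a ball of parameters. Approximation is in any prescribed $C^r$ norm, time may be rescaled by a constant, and the number of players is unrestricted.

1. **A characterization.** A flow on a closed connected manifold of dimension at least two can be approximated on such a set if and only if it is a limit of volume-preserving flows and the manifold is stably parallelizable. These conditions are necessary in every finite game. They are already sufficient among zero-sum harmonic games with two actions per player (Theorem 1).
2. **No constraint on null sets.** Every smooth flow on a closed connected manifold can be approximated on an invariant submanifold of fully mixed profiles of a harmonic game (Theorem 2).
3. **An explicit example.** In a twelve-player harmonic game with integer payoffs, a fixed positive fraction of every small ball around the uniform equilibrium is foliated by mixing Anosov flows (Theorem 3).

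The recurrence theorem of [15] therefore cannot be strengthened to almost periodicity, or even to returns with bounded gaps. The games of Theorems 1 and 3 work simultaneously for all follow-the-regularized-leader (FTRL) dynamics in which the players share a regularizer that is smooth and nondegenerate at the uniform strategy. They thus also limit the extension of recurrence to FTRL in [16].

### Related work

The closest result on games is due to Andrade, Frongillo and Piliouras [1]. In the spirit of Smale [20], they approximate arbitrary flows over finite horizons on invariant submanifolds of the single-population replicator dynamics; see also [2]. Their games are not required to be harmonic, and the submanifolds generally have measure zero. Piliouras et al. [18] obtain chaotic limit sets in a six-player, two-action game from symmetric initial conditions, which again form a null set. Hirota [10] simulates computations from sets of positive measure in two-player games, along orbits that approach the boundary. Chaos in zero-sum games was observed numerically in [19], and [6] studies chaos in discrete time through game decompositions.

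Outside game theory, Torres de Lizaur [22], building on Tao [21], embeds polynomial flows on spheres and tori as invariant submanifolds of energy-preserving quadratic systems. His construction keeps divergence-free fields divergence-free. Our deduction of Theorem 2 adapts his use of normal hyperbolicity.

The new difficulty here is to control an open set for all time. An interior submanifold cannot be made attracting, because the dynamics preserve volume. We instead build as many exact constants of motion as the codimension requires. For this we use Nambu's construction of vector fields from constants of motion [17] and the standard encoding of polynomials by quadratic equations. The Anosov surface in Theorem 3 is the one used by Hunt and MacKay [13] for the triple linkage.

## 2. Preliminaries

### 2.1. Finite and harmonic games

A finite game has players $i=1,\dots,N$, finite action sets $\mathcal A_i$, and payoffs $u_i$, extended multilinearly to mixed strategies. We write $\mathcal X^\circ$ for the set of fully mixed profiles. As in [5, 15], the game is *harmonic* if

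$$\sum_i\sum_{\beta_i\in\mathcal A_i}\big[u_i(\beta_i;\alpha_{-i})-u_i(\alpha)\big]=0\quad\text{for every pure profile }\alpha. \tag{HG}$$

### 2.2. Games with two actions

When $\mathcal A_i=\{-1,1\}$, we identify a mixed strategy with its mean $x_i\in[-1,1]$. The uniform profile is then $x=0$, which we call the *center*.

A *payoff field* is a polynomial map $v:\mathbb R^N\to\mathbb R^N$ such that each $v_i$ is affine in each variable separately and does not depend on $x_i$. It defines the game $u_i(\alpha)=\alpha_iv_i(\alpha)$. For this game, the left side of (HG) is $-2\sum_i\alpha_iv_i(\alpha)$. Hence the game is both harmonic and zero-sum whenever

$$\sum_i x_iv_i(x)\equiv0. \tag{1}$$

## 3. Learning via exponential weights

Under EW, each action is played with probability proportional to the exponential of its cumulative payoff. On $\mathcal X^\circ$, the log-odds against a reference action $0$ are global coordinates, and they evolve as

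$$\frac{d}{dt}\log\frac{x_{i\alpha_i}}{x_{i0}}=u_i(\alpha_i;x_{-i})-u_i(0;x_{-i}). \tag{EW}$$

The right side does not depend on player $i$'s coordinates. So, in every finite game, (EW) preserves a smooth volume form on $\mathcal X^\circ$, of infinite total mass [9, 12]. In harmonic games it also preserves the finite Shahshahani volume [15].

For the game defined by a payoff field $v$, (EW) becomes

$$\dot y_i=v_i(x),\qquad x_i=Q(y_i), \tag{FTRL}$$

with $Q=\tanh$. More generally, we call a choice map $Q$ *regular* if it is smooth near $0$, with $Q(0)=0$ and $Q'(0)>0$. After a shift of the scores, this covers the choice map of any strictly convex regularizer that is smooth with positive second derivative near the uniform strategy. Near the center, (FTRL) then defines a smooth vector field on mixed profiles.

## 4. The geometry of payoff fields

### 4.1. Realization on open sets

Manifolds are smooth, and "closed" means compact without boundary. A vector field is *conservative* if it preserves some smooth volume form. A manifold $M$ is *stably parallelizable* if $TM\oplus\mathbb R^k$ is trivial for some $k$. Examples include spheres, tori, and all closed orientable manifolds of dimension two or three.

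**Definition 1.** Let $X$ be a smooth vector field on a closed manifold $M$. A learning dynamic *$(r,\delta)$-realizes* $X$ on an open set $U\subseteq\mathcal X^\circ$ if there are an open ball $B$, a constant $\lambda>0$ and a diffeomorphism $M\times B\to U$ in whose coordinates the dynamic reads

$$\dot p=\lambda X_\xi(p),\qquad \dot\xi=0,\qquad\text{with }\|X_\xi-X\|_{C^r}<\delta\text{ for all }\xi\in B.$$

The images of the sets $M\times\{\xi\}$ are called *leaves*.

**Definition 2.** A two-action game *$(r,\delta)$-realizes $X$ at the center* if, for every regular $Q$, there are $c,\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0)$, (FTRL) $(r,\delta)$-realizes $X$ on an open subset of the ball $\{|x|<\rho\}$ that occupies at least a fraction $c$ of its Lebesgue volume. The constant $\lambda$ may depend on $Q$ and $\rho$.

### 4.2. Separable constants of motion

Near the center, (FTRL) is a perturbation of the polynomial system $\dot x=v(x)$. Perturbations usually destroy constants of motion, but one class survives.

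Call player $i$ *passive* if $v_i\equiv0$. A *separable integral* of $v$ is a polynomial $G$ such that $\nabla G\cdot v\equiv0$ and each monomial of $G$ involves at most one non-passive variable. For example, (1) says that $|x|^2/2$ is a separable integral. Under EW it deforms into $\sum_i\log\cosh y_i$, which is the constant of motion of [15] up to a factor. Deforming many integrals at once gives the following lemma.

**Lemma 1.** *Let $v$ be a payoff field that is homogeneous of degree $D\ge1$, with separable integrals $G=(G_1,\dots,G_k)$. Let $L\subset\mathbb R^N$ be a closed submanifold of dimension $N-k$ on which $G$ is constant and has differential of rank $k$. Then, for all $r\ge1$ and $\delta>0$, the game $(r,\delta)$-realizes $v|_L$ at the center.*

### 4.3. Payoff fields from differential forms

Write $dz$ for the standard volume form of $\mathbb R^K$. For a smooth map $G=(G_1,\dots,G_k)$, write $dG=dG_1\wedge\dots\wedge dG_k$. A regular level set $L$ of $G$ carries a volume form $\mu_L$, its *Leray form*. It is the restriction to $L$ of any form $\tilde\mu$ satisfying $\tilde\mu\wedge dG=dz$ along $L$.

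**Lemma 2.** *Let $\Omega$ be a $(K-1)$-form on an open subset of $\mathbb R^K$, and define a vector field $V$ by $\iota_Vdz=\Omega$.*

*(a) If $dH\wedge\Omega=0$ for a function $H$, then $H$ is a constant of motion of $V$.*

*(b) If $\Omega=\beta\wedge dG$, then $V$ is tangent to each regular level set $L$ of $G$, and $\iota_V\mu_L=\beta|_L$.*

*(c) If $\Omega$ is a linear combination of wedge products of one-forms $\sum_i(a_i+b_iz_i)\,dz_i$ with constant $a_i,b_i$, then $V$ is a payoff field.*

Part (c) is the link with games: the identity $dz_i\wedge dz_i=0$ yields both multi-affinity and independence from a player's own strategy. Both lemmas are proved in Appendix B.

## 5. Analysis and results

### 5.1. A realization theorem

Our main result identifies the flows that occur on open sets.

**Theorem 1.** *Let $X$ be a smooth vector field on a closed connected manifold $M$ of dimension $n\ge2$. The following are equivalent.*

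*(a) For all $r\ge1$ and $\delta>0$, there is a finite game in which (EW) $(r,\delta)$-realizes $X$ on some open set.*

*(b) For all $r\ge1$ and $\delta>0$, there is a zero-sum harmonic game with two actions per player that $(r,\delta)$-realizes $X$ at the center.*

*(c) $M$ is stably parallelizable, and $X$ is a $C^\infty$ limit of conservative vector fields.*

The equivalence of (a) and (b) shows that harmonicity adds no restriction in the sense of Definition 1. It confines every interior orbit to a compact set, but it does not make the confined motion simpler.

The proof, given in Appendix C, describes $X$ by a closed differential form and $M$ by equations. Auxiliary players turn these equations into separable integrals, and one further player makes the game harmonic. The form need not be exact, so flows with a global cross-section are included.

### 5.2. Dynamic consequences

We first consider the exceptional set of the recurrence theorem. On a null set, even the restrictions in (c) disappear.

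**Theorem 2.** *Let $X$ be any smooth vector field on a closed connected manifold $M$, and let $r\ge1$ and $\delta>0$. There are a two-action harmonic game and a $C^{r+1}$ embedding $M\to\mathcal X^\circ$ with invariant image, on which (EW) is a positive constant multiple of a field within $\delta$ of $X$ in $C^r$.*

For instance, the north–south flow on a sphere is structurally stable. So harmonic games can contain invariant spheres of any dimension on which every orbit converges.

Theorems 1 and 2 give no bound on the number of players. We now give a small example. Take three teams $j=1,2,3$ of four players each, with mixed strategies $(a_j,b_j,c_j,e_j)$. Put

$$P=\sum_k b_k(e_k-c_k),\qquad R=\sum_k b_kc_k,\qquad T=\sum_k a_kc_k(e_k-b_k),$$

and $g_j=c_jP-(e_j-c_j)R$. Define

$$v_{a_j}=-2b_jg_j,\qquad v_{b_j}=a_jg_j,\qquad v_{c_j}=a_j(e_j-b_j)R-b_jT,\qquad v_{e_j}=v_{b_j}+v_{c_j}. \tag{2}$$

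An orbit is *uniformly recurrent* if its return times to each neighborhood of its starting point have bounded gaps. Periodic, quasi-periodic and Bohr almost periodic orbits all have this property.

**Theorem 3.** *Formula (2) defines a payoff field whose twelve-player game is harmonic and zero-sum. For every regular $Q$, there are $c,\rho_0>0$ such that each ball $\{|x|<\rho\}$ with $0<\rho<\rho_0$ contains an open invariant set $U$ of relative volume at least $c$ with the following properties.*

*(a) $U$ is foliated by invariant copies of the unit tangent bundle of a surface of genus three. On each of them, (FTRL) is an Anosov flow that is mixing for a smooth invariant volume.*

*(b) Almost every orbit in $U$ fails to be uniformly recurrent.*

*(c) The initial conditions whose orbits are not recurrent are dense in $U$.*

Theorems 2 and 3 are proved in Appendix D. The fraction $c$ may be small, but it can be amplified by taking products.

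**Corollary 1.** *For every $\varepsilon>0$, there is a harmonic game in which the uniformly recurrent orbits of (EW) occupy at most a fraction $\varepsilon$ of the Shahshahani volume.*

*Proof.* Let a set $U$ from Theorem 3 occupy a fraction $p>0$ of the Shahshahani volume. Let $k$ disjoint groups play separate copies of (2). The resulting game satisfies (1), and its Shahshahani volume is a product measure. A uniformly recurrent orbit projects to a uniformly recurrent orbit in each group. Such orbits therefore occupy a fraction at most $(1-p)^k$. ∎

## 6. Concluding remarks

Theorem 1 is a converse to the volume preservation found in [15]. Suppose a property is invariant under conjugacy and constant time changes, and holds for all conservative fields $C^r$-near a given conservative field on a closed connected stably parallelizable manifold of dimension at least two. Then it holds on every leaf of an open set in some harmonic game.

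Our games are far from generic, since they have many constants of motion, and we do not claim that the foliations survive a perturbation of the payoffs. Stronger theorems may still hold for generic harmonic games or for a bounded number of players. In particular, we leave open whether Theorem 1 holds with a fixed number of players and large action sets.

## Appendix A. Basic facts from topology and dynamics

We use the following published results.

**(F1)** A stably trivial vector bundle of rank greater than $n$ over a closed $n$-manifold is trivial [14, Lemma 3.5].

**(F2)** The Poincaré dual of a closed oriented submanifold of a closed oriented manifold is represented by any closed form, of degree equal to the codimension, that is supported in a tubular neighborhood and has integral one on each normal fiber [4, §6].

**(F3)** Let a smooth field $Y$ be tangent to a closed submanifold $M$, with an invariant splitting $TM\oplus E^-\oplus E^+$ of the ambient tangent bundle along $M$. Suppose that $E^-$ and $E^+$ contract at exponential rate at least $a$ in forward and backward time respectively. Suppose that $TM$ grows at rate at most $a'\ge0$ in both directions, and that $a>sa'$ for an integer $s\ge1$. Then every field sufficiently $C^s$-close to $Y$ is tangent to the image of a $C^s$ embedding that is $C^s$-close to the inclusion [11, Theorem 4.1].

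**(F4)** The geodesic flow of a closed surface of nonpositive curvature is Anosov if every geodesic meets a point of negative curvature [7]. The Anosov property persists under $C^1$-small perturbations and under multiplication of the field by a positive smooth function [3, 8].

**(F5)** A smooth conservative Anosov flow on a closed connected manifold is ergodic. It has periodic orbits, and the stable manifold of each is dense. It is mixing unless it is a suspension of an Anosov diffeomorphism [3, 8].

## Appendix B. Proofs on payoff fields

**Proof of Lemma 1.** Let $\kappa=Q'(0)$ and define

$$q_\varepsilon(s)=\frac{Q(\varepsilon s/\kappa)}{\varepsilon}=\frac s\kappa\int_0^1Q'(\theta\varepsilon s/\kappa)\,d\theta .$$

This is jointly smooth for bounded $s$ and small $\varepsilon$, and $q_0(s)=s$. We apply it to vectors coordinatewise. Substitute $y=\varepsilon w/\kappa$. By homogeneity, (FTRL) becomes

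$$x=\varepsilon q_\varepsilon(w),\qquad \dot w=\kappa\varepsilon^{D-1}\,v(q_\varepsilon(w)). \tag{3}$$

Write a separable integral as $H=h_0(t)+\sum_ih_i(x_i,t)$, where $t$ collects the passive variables, $i$ ranges over the other players, and $h_i(0,t)=0$. Let $\tau$ denote the passive coordinates of $w$, and set

$$H^\varepsilon(w)=h_0(\tau)+\sum_i\int_0^{w_i}(\partial_1h_i)\big(q_\varepsilon(s),q_\varepsilon(\tau)\big)\,ds .$$

Then $H^0=H$, and $\partial_iH^\varepsilon(w)=(\partial_iH)(q_\varepsilon(w))$ for each non-passive $i$. Hence

$$\nabla H^\varepsilon(w)\cdot v(q_\varepsilon(w))=(\nabla H\cdot v)(q_\varepsilon(w))=0 .$$

Applying this to each $G_l$ gives a map $G^\varepsilon$ that is exactly conserved by (3).

Let $\pi$ be a tubular retraction onto $L$, and consider

$$(w,\varepsilon)\mapsto\big(\pi(w),\,G^\varepsilon(w)-G(L),\,\varepsilon\big).$$

This map is injective on the compact set $L\times\{0\}$ and has invertible differential there. It is therefore a diffeomorphism near that set. Its inverse gives a smooth family of embeddings $\Phi_\varepsilon:L\times\overline B\to\mathbb R^N$ for $|\varepsilon|\le\varepsilon_0$, where $B\subset\mathbb R^k$ is a small ball centered at $0$.

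In these coordinates $v\circ q_\varepsilon$ has the form $(X_{\varepsilon,\xi}(p),0)$. It is smooth in all variables, and $X_{0,0}=v|_L$. After shrinking $B$ and $\varepsilon_0$, every $X_{\varepsilon,\xi}$ is within $\delta$ of $v|_L$ in $C^r$.

For small $\varepsilon>0$, the embedding $\varepsilon\,q_\varepsilon\circ\Phi_\varepsilon$ thus satisfies Definition 1 with $\lambda=\kappa\varepsilon^{D-1}$. The maps $q_\varepsilon\circ\Phi_\varepsilon$ are uniformly bounded, and their Jacobians are bounded away from zero. So the image lies in $\{|x|<C\varepsilon\}$ and has volume at least $c'\varepsilon^N$, for positive constants $C,c'$. Take $\varepsilon=\rho/C$. ∎

**Proof of Lemma 2.** Part (a) follows from $dH\wedge\iota_Vdz=V(H)\,dz$.

For (b), part (a) gives $V(G_l)=0$ for all $l$. Contracting $\tilde\mu\wedge dG=dz$ with $V$ then gives $(\iota_V\tilde\mu-\beta)\wedge dG=0$ along $L$. A form has zero wedge product with $dG$ exactly when its restriction to $TL$ vanishes, which proves the claim.

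For (c), expand each wedge product. A nonzero term selects a different index from each of the $K-1$ factors. So the coefficient of $\bigwedge_{j\ne i}dz_j$, which is $\pm V_i$, is a sum of products $\prod_{j\neq i}\phi_j(z_j)$ with each $\phi_j$ affine. ∎

## Appendix C. Proof of the realization theorem

Taking $Q=\tanh$ shows that (b) implies (a).

Assume (a). Since $M\times B$ is diffeomorphic to an open subset of a Euclidean space, $M$ is stably parallelizable. The invariant volume form of Section 3 pulls back to $\mu_\xi\wedge d\xi$, where each $\mu_\xi$ is a volume form on $M$. Its invariance under $(X_\xi,0)$ says that $X_\xi$ preserves $\mu_\xi$. As $r$ and $\delta$ are arbitrary, (c) follows.

Now assume (c). To prove (b), we may suppose that $X$ itself preserves a volume form $\mu$.

**Step 1: decomposing the flux.** The $(n-1)$-form $\iota_X\mu$ is closed. Let $\sigma$ be the standard volume form of $S^{n-1}\subset\mathbb R^n$. We claim that

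$$\iota_X\mu=d\eta+\sum_{j=1}^m\gamma_jf_j^*\sigma \tag{4}$$

for some $(n-2)$-form $\eta$, real numbers $\gamma_j$, and smooth maps $f_j:M\to S^{n-1}$. We allow $m=0$.

Choose embedded circles spanning $H_1(M;\mathbb R)$. Since $M$ is orientable, each has a tubular neighborhood $S^1\times D^{n-1}$. On the $j$th neighborhood, let $f_j$ be the projection to $D^{n-1}$ followed by a degree-one map to $S^{n-1}$ that is constant near the boundary. Extend $f_j$ by that constant. By (F2), $f_j^*\sigma$ represents a nonzero multiple of the Poincaré dual of the $j$th circle. These classes span $H^{n-1}(M;\mathbb R)$, which gives (4).

**Step 2: equations for $M$.** Put $\ell=2n+1+mn$. Write points of $\mathbb R^\ell$ as $(z^0,z^1,\dots,z^m)$, with $z^0\in\mathbb R^{2n+1}$ and $z^j\in\mathbb R^n$ for $j\ge1$. Let $S_j=|z^j|^2/2$. A Whitney embedding, together with $f_1,\dots,f_m$, embeds $M$ in

$$W=\{S_1=\dots=S_m=\tfrac12\}=\mathbb R^{2n+1}\times(S^{n-1})^m .$$

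Both $M$ and $W$ are stably parallelizable, so the normal bundle of $M$ in $W$ is stably trivial. Its rank $k=\ell-m-n$ exceeds $n$, so it is trivial by (F1). Hence there are smooth functions $F_1,\dots,F_k$ on $\mathbb R^\ell$, vanishing on $M$, such that $M$ is a regular level set of $(S,F)$ within a neighborhood of $M$.

Multiplying $F_1$ by a function that does not vanish on $M$ divides the Leray form by that function. We may therefore assume that the Leray form of $(S,F)$ on $M$ is $\mu$.

Extend $\eta$ to $\mathbb R^\ell$. Let $dz^j$ be the volume form of the $j$th block, and put $\sigma_j=|z^j|^{-2}\iota_{z^j}dz^j$. Then $\sigma_j|_M=f_j^*\sigma$ and $dS_j\wedge\sigma_j=dz^j$. Consequently

$$\Theta_j:=\sigma_j\wedge dS=\pm\,dz^j\wedge\bigwedge_{i\ne j}dS_i$$

is a polynomial form on all of $\mathbb R^\ell$. Define $V$ by

$$\iota_Vdz=\Big(d\eta\wedge dS+\sum_j\gamma_j\Theta_j\Big)\wedge dF. \tag{5}$$

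Near $M$, the right side equals $(d\eta+\sum_j\gamma_j\sigma_j)\wedge dS\wedge dF$. By Lemma 2(b) and (4), $V$ is tangent to $M$ and $\iota_V\mu=\iota_X\mu$. Thus $V|_M=X$.

**Step 3: polynomial approximation.** Approximate $F$ and the coefficients of $\eta$ by polynomials, in $C^{r+2}$ on a ball containing $M$ in its interior. Call the results $F'$ and $\eta'=\sum_I\eta'_I\,dz_I$. Define $V'$ by (5) with these replacements.

Let $\pi$ be a tubular retraction onto $M$. The inverse function theorem, applied to $(\pi,S,F')$, gives an embedding $\psi:M\to\mathbb R^\ell$ with $\pi\circ\psi=\mathrm{id}$. It is $C^{r+1}$-close to the inclusion. On its image $M'$ we have $S_j=\frac12$ and $F'=0$, and $(S,F')$ has full rank there.

By Lemma 2(b), $V'$ is tangent to $M'$. Its pullback $X'=d\pi(V'\circ\psi)$ tends to $X$ in $C^r$ as the approximation improves. Fix the polynomials so that $\|X'-X\|_{C^r}<\delta/3$.

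**Step 4: making the equations separable.** Since $2uv=(u+v)^2-u^2-v^2$, every polynomial can be computed by affine operations and squarings. We can therefore introduce coordinates $z_{\ell+1},\dots,z_K$ and equations

$$G_a:=z_a-p_a(z_1,\dots,z_{a-1})=0,\qquad \ell<a\le K,$$

with the following two properties. Each $p_a$ is either affine or the square of one coordinate. On the solution set $Z$, each $F'_l$ equals a coordinate $z_{a(l)}$, and each $\eta'_I$ equals a coordinate $z_{a(I)}$.

Set $\tilde F_l=z_{a(l)}$ and $\tilde\eta=\sum_Iz_{a(I)}dz_I$. The forms $d\tilde F$ and $d\tilde\eta$ have constant coefficients. The set $Z$ is a graph over $\mathbb R^\ell$. Its Leray form is $dz_1\wedge\dots\wedge dz_\ell$, because the equations are triangular with unit diagonal. Let $\tilde M\subset Z$ be the lift of $M'$.

**Step 5: making the field homogeneous.** Introduce parameters $t=(t_0,t_{\ell+1},\dots,t_K)$. Let $G_a^{(1)}$ and $G_a^{(2)}$ be the linear and quadratic parts of $G_a$, and put $\hat G_a=t_aG_a^{(1)}+G_a^{(2)}$. With all differentials taken in $z\in\mathbb R^K$, define $\hat V(z,t)$ by

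$$\iota_{\hat V}dz=\Big(d\tilde\eta\wedge dS+t_0\sum_j\gamma_j\Theta_j\Big)\wedge d\tilde F\wedge d\hat G. \tag{6}$$

This field has four properties.

- Each $\hat V_a$ is multi-affine in $z$ and independent of $z_a$, by Lemma 2(c). It is also affine in each parameter, because each parameter occurs in only one factor.
- It is homogeneous of degree $m+K-\ell$ in $(z,t)$.
- It conserves every $S_j$, $\tilde F_l$ and $\hat G_a$, by Lemma 2(a). Here we use $dS_i\wedge\Theta_j=0$ for all $i,j$.
- At $t=\mathbf 1$ we have $d\hat G=dG$. By Lemma 2(b), $\hat V(\cdot,\mathbf 1)$ is then tangent to $Z$ and projects to $V'$. On $\tilde M$ it therefore represents $X'$.

**Step 6: making the game harmonic.** Take one player for each coordinate of $z$ and of $t$, and one further player with strategy $x_0$. With $x=(x_0,z,t)$, set

$$v_{z_a}=\frac{x_0}{\Lambda}\hat V_a(z,t),\qquad v_t=0,\qquad v_{x_0}=-\frac1\Lambda\sum_{a=1}^Kz_a\hat V_a(z,t),$$

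where $\Lambda$ is a large constant. Each product $z_a\hat V_a$ is multi-affine. So $v$ is a homogeneous payoff field of positive degree, and it satisfies (1).

The functions $S_j$, $\tilde F_l$, $\hat G_a$, the coordinates of $t$, and $|x|^2$ are separable integrals of $v$. The first three families have $m+k+K-\ell=K-n$ members, so there are $N-n$ integrals in all. They are constant on

$$L=\big\{(x_0,z,t):\ z\in\tilde M,\ t=\mathbf 1,\ x_0=\sqrt{\Lambda^2-|z|^2}\big\}\cong M .$$

Their differentials are independent along $L$. Indeed, only $|x|^2$ involves $x_0$, and $x_0\ne0$ on $L$. Once $t=\mathbf 1$ is fixed, the $\hat G_a$ have $Z$ as a regular level set. On $Z$, the map $(S,\tilde F)$ equals $(S,F')$, which has full rank along $\tilde M$.

On $L\cong M$, the field $v$ is $\sqrt{1-|z|^2/\Lambda^2}\,X'$. For large $\Lambda$, this is within $\delta/3$ of $X'$ in $C^r$. Fix such a $\Lambda$, give $L$ the $C^r$ norm transported from $M$, and apply Lemma 1 with accuracy $\delta/3$. This proves (b). ∎

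## Appendix D. Proofs of the dynamic consequences

### D.1. Proof of Theorem 2

Embed $M$ in $\mathbb R^\ell$ with codimension $k\ge1$. Identify a tubular neighborhood $\mathcal T$ with an open disc bundle in the normal bundle $\nu$. Let $X^h$ be the horizontal lift of $X$ for a metric connection on $\nu$, and let $E$ be the fiberwise radial field. Put $Y_0=X^h-aE$ with $a>0$. On $\mathcal T\times\mathbb R$, the field

$$Y(z,s)=\big(Y_0(z),\,-s\operatorname{div}Y_0(z)\big)$$

has zero Euclidean divergence and restricts to $X$ on $M\times\{0\}$.

Along this submanifold the splitting $TM\oplus\nu\oplus\mathbb R$ is invariant. The bundle $\nu$ contracts at rate $a$. The last summand expands at rate at least $ak-\max_M|\operatorname{div}X^h|$. The rates on $TM$ do not depend on $a$. So for large $a$, (F3) applies with regularity $r+1$.

The $\ell$-form $\iota_Y(dz\wedge ds)$ is closed. It is exact, because $H^\ell(\mathcal T\times\mathbb R)=H^\ell(M)=0$. Cutting off a primitive gives a compactly supported divergence-free field on $\mathbb R^{\ell+1}$ that equals $Y$ near $M\times\{0\}$. Regard it as a field on a large flat torus.

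Apply Theorem 1 to this field in $C^{r+1}$, with a sufficiently small error, and choose any leaf. By (F3), the leaf contains an invariant copy of $M$ whose embedding is $C^{r+1}$-close to the inclusion. The induced field on $M$ is then $C^r$-close to $X$. ∎

### D.2. Proof of Theorem 3

**The game.** In $g_j$ and in $v_{c_j}$, the terms with $k=j$ cancel. So, in the formulas for team $j$, we may restrict the sums $P,R,T$ to $k\ne j$. With the restricted sums,

$$v_{e_j}=a_jc_jP+a_j(c_j-b_j)R-b_jT .$$

All four components are now visibly multi-affine and independent of their own variable. Thus $v$ is a payoff field, homogeneous of degree four.

**Constants of motion.** Consider the nine separable polynomials

$$\tfrac12a_j^2+b_j^2,\qquad e_j-b_j-c_j\quad(j=1,2,3),\qquad \sum_ja_j,\qquad\sum_jc_j^2,\qquad\sum_j(e_j^2-b_j^2-c_j^2). \tag{7}$$

The first six are conserved directly by (2). For the other three, use the unrestricted sums and put $J=\sum_ja_j(e_j-b_j)(e_j-c_j)$. Then

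$$\sum_jv_{a_j}=-2(RP-PR)=0,\qquad \sum_jc_jv_{c_j}=TR-RT=0,$$

$$\sum_j\big[(e_j-b_j)v_{b_j}+(e_j-c_j)v_{c_j}\big]=(TP-JR)+(JR-PT)=0 .$$

Moreover,

$$|x|^2=2\sum_j\big(\tfrac12a_j^2+b_j^2\big)+2\sum_jc_j^2+\sum_j(e_j^2-b_j^2-c_j^2).$$

So $|x|^2$ is conserved, and (1) holds.

**A geodesic flow.** Let $L$ be the level set on which the five expressions in (7) equal $1,0,0,1,0$ respectively. Write $a_j=\sqrt2\cos\theta_j$, $b_j=\sin\theta_j$ and $e_j=b_j+c_j$. The remaining equations are

$$\sum_j\cos\theta_j=0,\qquad\sum_jc_j^2=1,\qquad\sum_jc_j\sin\theta_j=0 . \tag{8}$$

The vector $\sin\theta$ is nonzero on $L$, since three numbers $\pm1$ cannot sum to zero. So the first equation has a nonzero $\theta$-gradient and does not involve $c$. The other two have nonzero, orthogonal $c$-gradients. Hence the nine integrals have independent differentials along $L$.

By (8), $L$ is the unit tangent bundle of the surface $\Sigma=\{\sum_j\cos\theta_j=0\}$ in the flat three-torus. On $L$ we have $R=0$, $P=\sum_k\sin^2\theta_k>0$ and $T=\sqrt2\sum_kc_k^2\cos\theta_k$. The field $v/(\sqrt2P)$ therefore reads

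$$\theta_j'=c_j,\qquad c_j'=-\sin\theta_j\,\frac{\sum_kc_k^2\cos\theta_k}{\sum_k\sin^2\theta_k}.$$

The acceleration is normal to $\Sigma$, so this is the geodesic flow of $\Sigma$.

This flow is Anosov [13]; we include the short verification. Put $f=\sum_j\cos\theta_j$ and $w_j=\cos\theta_j$. Using $\sum_jw_j=0$, the Gauss curvature of $\Sigma$ is

$$\frac{\nabla f^{\top}\operatorname{adj}(\nabla^2f)\,\nabla f}{|\nabla f|^4}=\frac{\sum_{\rm cyc}(1-w_1^2)w_2w_3}{P^2}=-\frac{\sum_jw_j^2}{2P^2}.$$

It is negative except at eight points, where it vanishes. By (F4), $v|_L$ is Anosov.

The map $\theta\mapsto w$ presents $\Sigma$ as eight copies of the hexagon $\{w\in[-1,1]^3:\sum_jw_j=0\}$, indexed by the signs of the $\sin\theta_j$. Copies differing in one sign share an edge, so $\Sigma$ is connected. There are $24$ edges and $12$ vertices, so its Euler characteristic is $-4$. As a regular level set in the torus it is orientable, and hence has genus three.

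**The leaves.** Apply Lemma 1 to $L$ with $r=1$ and small $\delta$. This gives the sets $U$, and every leaf is Anosov by (F4). Since (FTRL) preserves Lebesgue measure in $y$, the argument at the start of Appendix C shows that every leaf carries a smooth invariant volume.

A three-dimensional Anosov suspension fibers over the circle with fiber a surface of Euler characteristic zero, so its fundamental group is solvable. The group $\pi_1(L)$ is not solvable, because it surjects onto $\pi_1(\Sigma)$. By (F5), every leaf is mixing. This proves (a).

Fix a leaf and a periodic orbit $\gamma$ in it. By ergodicity, almost every point $x$ of the leaf has a dense forward orbit. Such a point has a neighborhood whose closure misses $\gamma$. Its orbit passes arbitrarily close to $\gamma$, and so avoids that neighborhood for arbitrarily long intervals. Fubini's theorem gives (b).

Finally, the stable manifold of $\gamma$ is dense in the leaf, and its points outside $\gamma$ are not recurrent. This gives (c). ∎
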